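Claude

*Autonomous unpublished manuscript*

Research Article

# A Hybrid Algorithm and Lower Bounds for a Finite Family of Quasi-Nonexpansive Mappings in an Unknown Norm

Mann's iteration does not use the norm in which a mapping is quasi-nonexpansive, whereas hybrid and cutting-plane methods do. We determine what this knowledge is worth to a deterministic method seeking residual at most $\varepsilon$, for small $\varepsilon$, for a finite family on $\mathbb R^d$ with a common fixed point in the unit ball. For one unknown Hilbert norm of bounded condition number, we give a hybrid algorithm that takes $O(d^2\log(1/\varepsilon))$ steps, and we prove that this order is optimal for $d\ge4$ and $\varepsilon\le d^{-2}$. For one unknown uniformly convex norm, even arbitrarily close to the Euclidean one, $\varepsilon^{-2+\eta}$ steps are necessary for every $\eta>0$, already in dimension $O(\log^2(1/\varepsilon))$. Mann's iteration is then essentially optimal, although $O(d^2\log(1/\varepsilon))$ steps suffice when such a nearly Euclidean norm is known. For two different Hilbert norms, one of them unknown, a fixed accuracy requires exponentially many steps in $d$. These lower bounds hold for $L$-Lipschitz quasi-nonexpansive mappings with any fixed $L>1$.

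## 1. Introduction

Let $C$ be a nonempty closed convex subset of a normed space, and write $F(T)$ for the fixed point set of $T:C\to C$. Recall that $T$ is

(1) *nonexpansive* if it does not increase distances;

(2) *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in F(T)$.

Mann's iteration [1] of 1953 and the $W$-mapping of Atsushiba and Takahashi [2] are built from evaluations and convex combinations. The norm appears only in their convergence proofs. In 2003, Nakajo and Takahashi [3] obtained strong convergence by adding cuts and projections, and Takahashi et al. [4] introduced the shrinking version of this hybrid method. Cholamjiak and Suantai [5] studied $W$-mappings of Lipschitz quasi-nonexpansive mappings in strictly convex spaces and combined them with shrinking projections in Hilbert spaces. Their theorem also treats variational inclusions and generalized equilibrium problems. Its fixed point part contains the following result; see also [6].

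**Theorem 1.1** (see [5]). *Let $C$ be a closed convex subset of a Hilbert space, and let $T_1,\dots,T_N:C\to C$ be Lipschitz quasi-nonexpansive mappings with a common fixed point. Let $W$ be their $W$-mapping, with fixed positive weights of sum one. Put $C_1=C$ and*

$$x_n=P_{C_n}x_0,\qquad C_{n+1}=\{z\in C_n:\|Wx_n-z\|\le\|x_n-z\|\}.\tag{1.1}$$

*Then $\{x_n\}$ converges strongly to the common fixed point nearest to $x_0$.*

In finite dimension, cuts of this kind also give speed. If $x_n$ is a suitable center of the remaining set, the best residual decreases geometrically [7–9], while the usual bound for Mann's iteration is $O(n^{-1/2})$. Related methods now handle contractions in $\ell_\infty$ [10] and in all $\ell_p$ norms [11]; see also [12].

All these faster methods must be told the norm. Often one knows only that a suitable norm exists, as for a system with an unknown quadratic Lyapunov function. Motivated by the two ingredients of [5], we ask whether a method can have the speed of cuts and, like the $W$-mapping, do without the norm. The table gives the number of steps needed to reach a small residual $\varepsilon$ in $\mathbb R^d$. Methods are deterministic, and all norms satisfy the conditioning assumption (2.1) below with a fixed $\kappa>1$.

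| The mappings are quasi-nonexpansive in | Norms known | Norms unknown |
|---|---|---|
| one Hilbert norm | $O(d\log\frac1\varepsilon)$ | $\Theta(d^2\log\frac1\varepsilon)$ if $d\ge4$ and $\varepsilon\le d^{-2}$ |
| one uniformly convex and smooth norm | $O(d^2\log\frac1\varepsilon)$ | between $\varepsilon^{-2+\eta}$ and $O(\varepsilon^{-2})$ if $d\ge c_\eta\log^2\frac1\varepsilon$ |
| two different Hilbert norms | $O(d\log\frac1\varepsilon)$ | $e^{\Omega(d)}$ at a fixed accuracy |

The last column is proved in Theorems 3.1–3.4. The middle column follows from known arguments, recalled in Lemma 2.2.

Our algorithm shrinks a set of quadratic functions instead of a set of points. Cutting planes in a space of Lyapunov functions are used in control when the equilibrium is known [13]. Closely related ellipsoid methods compute expected solutions of variational inequalities [14] and solve problems under the Minty condition [15]. The main contribution here is the set of lower bounds, which to our knowledge are new. They use the resisting oracles and orthonormal chains of Nemirovsky and Yudin [7]. Nested levels of feasibility problems appear, for a different purpose, in [16]. The weights in Lemma 2.3 come from the random partition technique of [17, 18].

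## 2. Preliminaries and Lemmas

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard inner product and norm of $\mathbb R^d$. Balls, residuals, and Lipschitz constants refer to $|\cdot|$. For another norm $\|\cdot\|$, put $\Phi=\frac12\|\cdot\|^2$ and $J=\nabla\Phi$. Let $\mathcal U_\kappa$ be the class of norms for which $\Phi$ is differentiable and, for some $\lambda>0$,

$$\frac\lambda2|v|^2\le\Phi(w+v)-\Phi(w)-\langle Jw,v\rangle\le\frac{\lambda\kappa}2|v|^2\qquad\forall v,w.\tag{2.1}$$

These norms are uniformly convex and uniformly smooth, and $J$ is $\lambda\kappa$-Lipschitz. Let $\mathcal H_\kappa\subset\mathcal U_\kappa$ consist of the Hilbert norms $\|w\|_Q=\langle Qw,w\rangle^{1/2}$, where $Q$ has condition number at most $\kappa$. By (2.1),

$$\|x+v-p\|\le\|x-p\|\quad\Longrightarrow\quad\langle v,J(p-x)\rangle\ge\frac\lambda2|v|^2.\tag{2.2}$$

The *residual* of $x$ is $\max_i|T_ix-x|$. A *method* chooses points $x_1,x_2,\dots$, where $x_n$ is an arbitrary deterministic function of the values $T_ix_k$, $k<n$. It *succeeds in $n$ steps* if one of $x_1,\dots,x_n$ has residual at most $\varepsilon$. Throughout, $v_n$ denotes a longest one of the vectors $T_ix_n-x_n$.

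Given a class $\mathcal N$ of norms, consider all finite families of $L$-Lipschitz self-mappings of $\mathbb R^d$ that have a common fixed point in the unit ball and are quasi-nonexpansive in one common norm from $\mathcal N$. Let $n_L(\mathcal N,\varepsilon)$ be the least $n$ for which a single method succeeds in $n$ steps on all these families. The value $L=\infty$ means that the mappings are Lipschitz with no prescribed constant.

**Lemma 2.1** (see [19–22]). *The following hold in $\mathbb R^k$.*

(1) *A half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

(2) *For every compactly supported Borel probability measure, there is a point such that each closed half-space containing it has measure at least $1/(k+1)$.*

(3) *If $\xi$ is uniform on the unit sphere, $|u|\le1$, and $\zeta>0$, then $\langle\xi,u\rangle\ge\zeta$ with probability at most $e^{-k\zeta^2/2}$.*

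(4) *A $k\times k$ matrix with independent standard Gaussian entries has expected operator norm at most $2\sqrt k$.*

**Lemma 2.2.** *Let $T_1,\dots,T_N:\mathbb R^d\to\mathbb R^d$ have a common fixed point $p$ with $|p|\le1$, and let $0<\varepsilon\le1$.*

(i) *If all $T_i$ are quasi-nonexpansive in one norm from $\mathcal U_\kappa$, then the Mann iteration $x_1=0$, $x_{n+1}=x_n+v_n/2$ succeeds in at most $1+4\kappa/\varepsilon^2$ steps.*

(ii) *If this norm is known, $1+d(d+1)\log(4\kappa/\varepsilon)$ steps suffice.*

(iii) *If each $T_i$ is quasi-nonexpansive in its own known norm from $\mathcal H_\kappa$, then $1+3d\log(4\kappa/\varepsilon)$ steps suffice.*

*Proof.* Rescale the norms so that $\lambda=1$.

(i) Strong convexity gives $\Phi(x_{n+1}-p)\le\Phi(x_n-p)-|v_n|^2/8$. Hence $\sum|v_n|^2\le4\kappa$.

(ii) We follow the centerpoint idea of [10, 11]. Let $Y_1$ be the ball of radius $2$, and put

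$$Y_{n+1}=\{q\in Y_n:\langle v_n,J(q-x_n)\rangle>0\}.\tag{2.3}$$

As long as the residuals exceed $\varepsilon$, (2.2) shows that these sets contain the ball of radius $\varepsilon/(2\kappa)$ about $p$.

To choose $x_n$, let $\Gamma(x)$ be the set of all $g$ such that, for every $v$, the inequality $\langle v,J(q-x)-g\rangle\le0$ holds on at least a fraction $1/(d+1)$ of $Y_n$. This set is nonempty by Lemma 2.1(2). It is an intersection of closed half-spaces and lies in the closed convex hull of $J(Y_n-x)$. By Fatou's lemma, $\Gamma$ has a closed graph. For $|x|=3\kappa$ and $g\in\Gamma(x)$, we have $\langle g,x\rangle\le-|x|^2+2\kappa|x|<0$. Kakutani's theorem therefore gives $x_n$ with $0\in\Gamma(x_n)$. After $n$ unsuccessful steps, comparison of volumes yields $(\varepsilon/4\kappa)^d\le e^{-n/(d+1)}$.

(iii) In (2.3), use the norm belonging to the mapping that gives $v_n$. The sets $Y_n$ are now convex. Take their centroids as $x_n$ and apply Lemma 2.1(1). □

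Next, we reduce lower bounds to a game. Fix $m$ mutually orthogonal subspaces of $\mathbb R^d$ and numbers $\mu,\alpha\in(0,1]$. In round $i=1,\dots,n$, a player names a point $x_i$, and an adversary replies with a unit vector $u_i$ in one of the subspaces. Let $P_i$ be the orthogonal projection onto that subspace.

We speak of an *$(n,m,\mu,\alpha)$-adversary for $\mathcal N$* if, after every play, there are a norm in $\mathcal N$ with $2$-Lipschitz $J$ and a point $p$ with $|p|\le1$ such that $f(x)=J(p-x)$ satisfies

$$\langle u_i,f(x_i)\rangle\ge\max\{\mu,\ \alpha|P_if(x_i)|\},\qquad i=1,\dots,n.\tag{2.4}$$

Below, $\pi$ denotes the Euclidean projection onto the unit ball.

**Lemma 2.3.** *Suppose that such an adversary exists, and let $1<L\le2$. For every method, there is a mapping $T:\mathbb R^d\to\mathbb R^d$, quasi-nonexpansive in a norm from $\mathcal N$, with $F(T)=\{p\}$ and $|p|\le1$, that has either prescribed one of the following properties:*

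(i) *$T$ is $L$-Lipschitz, and the first $n$ residuals are at least $\dfrac{(L-1)\mu\alpha}{80m\log(n+1)}$;*

(ii) *$T$ is Lipschitz, and the first $n$ residuals equal $\mu/4$.*

*Proof.* Let $0<h\le\mu/4$ and $0<r\le\mu/(8\log(n+1))$. For a completed play, define

$$\phi_i(x)=\max\Big\{0,\frac{(n+1)e^{-|x-x_i|/r}-1}{n}\Big\},\qquad\lambda_i=\phi_i\prod_{l<i}(1-\phi_l),\qquad\lambda_{n+1}=\prod_{l\le n}(1-\phi_l),$$

$$V(x)=\sum_{i\le n}\lambda_i(x)u_i+\lambda_{n+1}(x)\pi(p-x),\qquad T=I+hV.\tag{2.5}$$

The weights $\lambda_i$ are nonnegative and have sum one. As a function of $\phi_1,\dots,\phi_n$, the vector $V$ has $i$th partial derivative of length at most $2\prod_{l<i}(1-\phi_l)$. Also $|\nabla\phi_i|\le(\phi_i+1/n)/r$ almost everywhere. Summing over $i$, we see that $V$ is Lipschitz with constant $4/r+1\le5/r$.

Suppose that $\lambda_i(x)>0$ with $i\le n$. Then $|x-x_i|\le\mu/8$, so $|f(x)-f(x_i)|\le\mu/4$. From (2.4),

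$$\langle u_i,f(x)\rangle\ge\tfrac12\max\{\mu,\ \alpha|P_if(x)|\}.\tag{2.6}$$

In particular $x\ne p$, so $Tp=p$. Moreover,

$$\Phi(x+hu_i-p)\le\Phi(x-p)-h\mu/2+h^2<\Phi(x-p).$$

For $x\neq p$, the point $x+h\pi(p-x)$ is also strictly closer to $p$ than $x$ is. By convexity, $\|Tx-p\|<\|x-p\|$ for all $x\ne p$. Thus $T$ is quasi-nonexpansive and $F(T)=\{p\}$.

(i) Fix $r=\mu/(8\log(n+1))$ and $h=(L-1)r/5$ before the play. Since $\phi_i(x_i)=1$, the value $Tx_i$ depends only on the first $i$ rounds. We can therefore run the method against the adversary, returning these values.

At a queried point $x$, the vectors $u_l$ from one of the subspaces carry total weight at least $1/m$. If $P$ projects onto that subspace, (2.6) gives

$$\langle PV(x),Pf(x)\rangle\ge\frac1{2m}\max\{\mu,\ \alpha|Pf(x)|\}.$$

Hence $|V(x)|\ge\alpha/(2m)$, as required.

(ii) Put $h=\mu/4$. Answer $x_i$ by $x_i+hu_l$, where $l$ is the first index with $x_l=x_i$. After the play, choose $r$ so small that each $\phi_i$ vanishes at all queried points other than $x_i$. Then (2.5) agrees with these answers. □

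## 3. Convergence and Complexity Theorems

In this section, we give the algorithm, prove its optimality at high accuracy, and show that its hypothesis of a common Hilbert norm cannot be relaxed in two natural ways. The algorithm rests on the fact that $\langle v,Q(p-x)\rangle$ is linear in the pair $(Q,Qp)$.

**Theorem 3.1.** *Let $C\subset\mathbb R^d$ be closed and convex with $0\in C$, and let $T_1,\dots,T_N:C\to C$. Let $\mathcal S$ be a linear space of symmetric matrices containing $I$, and put $D=\dim\mathcal S+d$. Assume that there are $Q\in\mathcal S$ and $p\in C$ with $I\preceq Q\preceq\kappa I$, $|p|\le1$, and $\|T_ix-p\|_Q\le\|x-p\|_Q$ for all $i$ and all $x\in C$. Starting from*

$$K_1=\{(S,s)\in\mathcal S\times\mathbb R^d:I\preceq S\preceq2\kappa I,\ |s|\le\kappa\},$$

*generate*

$$\begin{aligned}&(S_n,s_n)=\text{the centroid of }K_n,\\&x_n=\operatorname*{argmin}_{x\in C}\big\{\tfrac12\langle S_nx,x\rangle-\langle s_n,x\rangle\big\},\\&K_{n+1}=\{(S,s)\in K_n:\langle v_n,s-Sx_n\rangle\ge0\},\end{aligned}\tag{3.1}$$

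*and stop if $v_n=0$. This algorithm, which uses neither $Q$ nor $p$, is well defined and satisfies*

$$\min_{k\le n}\max_i|T_ix_k-x_k|\le8\kappa^2(1-1/e)^{n/D}.\tag{3.2}$$

*Proof.* The set $K_1$ is a convex body of dimension $D$ containing $(Q,Qp)$. Suppose that $n$ steps have been made and that $\varepsilon_n=\min_{k\le n}|v_k|>0$. Optimality of $x_k$ gives $\langle s_k-S_kx_k,y-x_k\rangle\le0$ for all $y\in C$.

The choice $y=0$ yields $|x_k|\le\kappa$. The choice $y=x_k+v_k$ shows that the centroid is not interior to the retained half-space. By Lemma 2.1(1),

$$\operatorname{vol}K_{n+1}\le(1-1/e)^n\operatorname{vol}K_1.\tag{3.3}$$

The functional $(S,s)\mapsto\langle v_k,s-Sx_k\rangle$ is at least $-3\kappa^2|v_k|$ on $K_1$. By (2.2), it is at least $\varepsilon_n|v_k|/2$ at $(Q,Qp)$. Hence

$$(1-\theta)(Q,Qp)+\theta K_1\subset K_{n+1},\qquad\theta=\frac{\varepsilon_n}{\varepsilon_n+6\kappa^2}.\tag{3.4}$$

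So $K_{n+1}$ is a convex body, and $\theta^D\le(1-1/e)^n$. Finally, $s_1=0$ by symmetry, so $x_1=0$ and $\varepsilon_n\le2\|p\|_Q\le2\kappa^2$. This proves (3.2). □

For a completely unknown $Q$, we have $D=d(d+3)/2$. The next theorem shows that no method avoids the extra factor $d$, although only the $d$ coordinates of a point are sought.

**Theorem 3.2.** *Let $\kappa>1$ and $L>1$. There are positive constants $c,c',\varepsilon_0$, depending only on $\kappa$ and $L$, such that the following hold for $d\ge4$ and $0<\varepsilon\le\varepsilon_0$:*

(i) *if $\varepsilon\le d^{-2}$, then $c\,d^2\log(1/\varepsilon)\le n_L(\mathcal H_\kappa,\varepsilon)\le c'd^2\log(1/\varepsilon)$;*

(ii) $c\,d^2\log\big(1+(d\varepsilon)^{-2}\big)\le n_\infty(\mathcal H_\kappa,\varepsilon)\le c'\min\{\varepsilon^{-2},\ d^2\log(1/\varepsilon)\}$.

*The lower bounds hold already for a single mapping.*

*Proof.* The upper bounds follow from Theorem 3.1 and Lemma 2.2(i). For the lower bounds, we may assume $L\le2$. Fix $\delta\in(0,1/4]$ with $(1+\delta)^2\le\kappa(1-\delta)^2$. For an integer $k\in[2,d/2]$ and $\theta\in(0,1/4]$, put

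$$k'=\lfloor k/2\rfloor,\qquad\gamma=\frac1{2\sqrt k},\qquad\rho=\frac{\theta\delta\gamma}{14}.$$

We construct an $(n,2,\gamma\rho,\gamma/8)$-adversary for $\mathcal H_\kappa$ whenever

$$1\le n<\frac{k^2}{12}\log\frac1\theta.\tag{3.5}$$

It works in $\mathbb R^k\times\mathbb R^k$, with points $x=(y,z)$. Further coordinates are ignored, and the norm is extended to them as a Euclidean sum.

Let $G$ be the law of a $k\times k$ matrix with independent centered Gaussian entries of standard deviation $\sigma=\delta/(4\sqrt k)$. The adversary keeps a set $\mathcal M$ of matrices, initially $\{H:\|H\|_{\rm op}\le\delta\}$. By Lemma 2.1(4) and Markov's inequality, $G(\mathcal M)\ge1/2$ at the start. It also keeps an initially empty orthonormal list $e_1,e_2,\dots$ in $\mathbb R^k$. A query $(y,z)$ is treated as follows.

(a) Suppose that $|Hz-y|>\rho$ on at least half of $\mathcal M$, measured by $G$. For a uniform unit vector $u$ and any $w$, the inequality $\langle u,w\rangle\ge\gamma|w|$ has probability at least $3/32$. This follows from symmetry and the Paley–Zygmund inequality, since a coordinate of $u$ has second moment $1/k$ and fourth moment at most $3/k^2$. By Fubini's theorem, there is a unit vector $u$ such that

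$$|Hz-y|>\rho,\qquad\langle u,Hz-y\rangle\ge\gamma|Hz-y|\tag{3.6}$$

on at least a fraction $3/64$ of $\mathcal M$. Keep only these matrices, and reply $(u,0)$.

(b) Otherwise, keep only the matrices with $|Hz-y|\le\rho$, and use the first applicable rule below.

- If $|z|>1$, reply $(0,-z/|z|)$.
- If a listed vector satisfies $\langle e_j,z\rangle\le\gamma/2$, reply $(0,e_j)$.
- If the list is $e_1,\dots,e_{j-1}$, record $(y_j,z_j)=(y,z)$. Append a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1},z_1,\dots,z_j$, and reply $(0,e_j)$.

The last choice is possible whenever $j\le k'$. We divide the rest of the proof into three steps.

*Step 1.* Show that at most $k'$ points are recorded.

Suppose that a $(k'+1)$th point is recorded within $n$ rounds. At that moment,

$$e^{-4n}\le\tfrac12(3/64)^n\le G(\mathcal M)\le G\{H:|Hz_j-y_j|\le\rho,\ j\le k'+1\}.\tag{3.7}$$

For $j\le k'$, the vector $e_j$ is orthogonal to $z_1,\dots,z_j$, while $\langle e_j,z_{j+1}\rangle>\gamma/2$. Thus $z_{j+1}$ has distance $\Delta_j>\gamma/2$ from their span.

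Regard the recorded points as fixed. Under $G$, conditionally on $Hz_1,\dots,Hz_j$, the vector $Hz_{j+1}$ is Gaussian with covariance $\sigma^2\Delta_j^2I$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. Bounding the density by its maximum, we find that $Hz_{j+1}$ lies in a given ball of radius $\rho$ with conditional probability at most

$$\Big(\frac{\sqrt e\,\rho}{\sqrt k\,\sigma\Delta_j}\Big)^k\le\Big(\frac{14\rho}{\delta\gamma}\Big)^k=\theta^k.$$

So (3.7) gives $e^{-4n}\le\theta^{kk'}$. Since $k'\ge k/3$, this contradicts (3.5).

*Step 2.* Show that (2.4) holds.

After the play, choose any $H\in\mathcal M$ and complete the list to $k'$ orthonormal vectors. Put

$$q=\gamma(e_1+\dots+e_{k'}),\qquad p=(Hq,q),\qquad\|(y,z)\|^2=|y-Hz|^2+|z|^2.$$

Then $|q|\le1/2$ and $|p|\le1$. The matrix of this norm has eigenvalues in $[(1-\delta)^2,(1+\delta)^2]$. Hence the norm belongs to $\mathcal H_\kappa$ and $J$ is $2$-Lipschitz. We have

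$$f(y,z)=(f_y,f_z)=\big(Hz-y,\ q-z+H^{\mathsf T}(y-Hz)\big).$$

In case (a), (3.6) gives (2.4). In case (b), $|f_z-(q-z)|\le\rho\le\gamma/4$. If $|z|>1$, then $\langle-z/|z|,f_z\rangle\ge|z|/4$ and $|f_z|\le2|z|$. Otherwise $\langle e_j,f_z\rangle\ge\gamma/4$ and $|f_z|\le2$. Both alternatives give (2.4) with $\mu=\gamma\rho=\theta\delta/(56k)$ and $\alpha=\gamma/8$.

*Step 3.* Show the stated bounds.

For (i), take $k=\lfloor d/2\rfloor$, $\theta=\varepsilon^{1/8}$, and the largest $n$ allowed by (3.5). Since $k\le\varepsilon^{-1/2}$, Lemma 2.3(i) keeps the first $n$ residuals above a constant multiple of $\varepsilon^{7/8}/\log(1/\varepsilon)$. This exceeds $\varepsilon$ for small $\varepsilon$. Hence $n_L(\mathcal H_\kappa,\varepsilon)\ge k^2\log(1/\varepsilon)/96$.

For (ii), take $k=\min\{\lfloor d/2\rfloor,\lfloor\delta/(900\varepsilon)\rfloor\}$ and $\theta=225k\varepsilon/\delta\le1/4$. Then $\mu/4>\varepsilon$, so Lemma 2.3(ii) gives $n_\infty(\mathcal H_\kappa,\varepsilon)\ge k^2\log(1/\theta)/12$. If $k=\lfloor d/2\rfloor$, then $\log(1/\theta)$ is at least a constant multiple of $\log(1+(d\varepsilon)^{-2})$. Otherwise $k^2$ is at least a constant multiple of $\varepsilon^{-2}\ge d^2\log(1+(d\varepsilon)^{-2})$. □

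By (ii), Mann's iteration has the optimal order for $1/d\le\varepsilon\le\varepsilon_0$ when no Lipschitz constant is prescribed. Outside Hilbert norms, it remains essentially optimal down to accuracies of order $e^{-c\sqrt d}$.

**Theorem 3.3.** *Let $\kappa>1$, $L>1$, and $0<\eta<1$. There are $c,\varepsilon_0>0$, depending only on these parameters, such that for $0<\varepsilon\le\varepsilon_0$ and $d\ge c\log^2(1/\varepsilon)$,*

$$\varepsilon^{-2+\eta}\le n_L(\mathcal U_\kappa,\varepsilon)\le1+4\kappa\varepsilon^{-2}.\tag{3.8}$$

*The lower bound holds already for a single mapping.*

*Proof.* The upper bound is Lemma 2.2(i). For the lower bound, assume $L\le2$. We lead the method through all leaves of a tree, and then deform the Euclidean norm so that every reply is a descent direction.

In Steps 1–3, constants in $O(\cdot)$ are absolute. Let $\beta\in(0,1/4]$ be sufficiently small, depending only on $\kappa$. For integers $b\ge2$ and $m\ge1$, put

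$$n=b^m-1,\qquad\sigma=\frac1{10\sqrt b},\qquad\tau=\sigma\beta,\qquad s_j=\frac\sigma8\tau^j,\qquad\zeta=\frac1{700b}.$$

Split $\mathbb R^d$ orthogonally as $E_0\oplus\dots\oplus E_m$, where

$$\dim E_j\ge b+2\zeta^{-2}\log(2b^m).\tag{3.9}$$

Write $x^j$ for the component of $x$ in $E_j$, and $x'=(x^1,\dots,x^m)$.

*Step 1.* Construct the adversary.

We use words in the alphabet $\{1,\dots,b\}$, and $\nu|a$ denotes the prefix of $\nu$ of length $a$. For each word $\nu$ of length $j-1<m$, orthonormal vectors $e_{\nu1},\dots,e_{\nu b}\in E_j$ will be chosen. Put

$$c_{\nu i}=10s_j(e_{\nu1}+\dots+e_{\nu i}),\qquad z_\nu=c_{\nu b},\qquad c_\emptyset=0\in E_0.$$

The points $c_{\nu1},\dots,c_{\nu b}$ are at least $10s_j$ apart, and $|c_{\nu i}|\le|z_\nu|=s_j/\sigma=\beta s_{j-1}$.

The adversary keeps a word $\omega$ of length $m$, initially $1\cdots1$. A query $x$ *matches level* $j\in\{0,\dots,m\}$ if $|x^j-c_{\omega|j}|\le s_j/2$. If $x$ matches all levels, first replace $\omega$ by its lexicographic successor. Then $x$ no longer matches the level of the first changed letter. At most $n$ replacements occur, so a successor is always available. In either case, take the smallest unmatched level $j$ and reply

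$$u=\frac{c_{\omega|j}-x^j}{\rho},\qquad\rho=|c_{\omega|j}-x^j|>\frac{s_j}2.\tag{3.10}$$

The vector $e_{\nu i}$ is chosen when $\nu i$ first becomes a prefix of $\omega$. It is taken orthogonal to the $e_{\nu l}$ with $l<i$, and such that $|\langle u,e_{\nu i}\rangle|\le\zeta$ for every earlier reply $u$. Such a vector exists by (3.9), Lemma 2.1(3), and a union bound. After the play, choose all remaining vectors in the same way. Also choose a unit vector $p\in E_0$ with $|\langle u,p\rangle|\le\zeta$ for every reply $u$.

*Step 2.* Construct a norm in $\mathcal U_\kappa$.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its first two derivatives can be bounded independently of the dimension. For $\xi\in E_1\oplus\dots\oplus E_m$ and $1\le j\le m$, define

$$\psi_j(\xi)=\sum_{|\nu|=j-1}\langle z_\nu,\xi^j\rangle\,\chi\Big(\frac{\xi^j}{s_{j-1}}\Big)\prod_{a=1}^{j-1}\chi\Big(\frac{\xi^a-c_{\nu|a}}{s_a}\Big).\tag{3.11}$$

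The summands have disjoint supports, as is seen at the first letter where two words differ. Put

$$R_j(w)=|w^j|+\sum_{a=1}^{j-1}\frac{s_{j-1}}{s_a}|w^a|\le\sum_{a=1}^j2^{1+a-j}|w^a|.$$

Young's convolution inequality gives $\sum_jR_j(w)^2\le16|w|^2$. By the product rule,

$$\psi_j=O(\beta s_{j-1}^2),\qquad D\psi_j[w]=O\big(\beta s_{j-1}R_j(w)\big),\qquad D^2\psi_j[w,w]=O\big(\beta R_j(w)^2\big).\tag{3.12}$$

On the support of $\psi_j$, we have $|\xi^a|\le2s_{a-1}$ for $a\le j$, and hence $R_j(\xi)\le j2^{-j}$.

Let $\Psi_j(t,y)=t^2\psi_j(y/t)$ for $t\ne0$, let $\Psi_j(0,y)=0$, and put $\Psi=\sum_j\Psi_j$. As a function of $(t,y^1,\dots,y^j)$, each $\Psi_j$ is even, homogeneous of degree two, and smooth away from the origin. Therefore $\Psi$ has a Lipschitz gradient.

For $t\neq0$ and $\xi=y/t$, the second derivative of $\Psi_j$ in the direction $(r,w)$ is

$$2r^2\psi_j(\xi)+2rD\psi_j(\xi)[w-r\xi]+D^2\psi_j(\xi)[w-r\xi,w-r\xi].$$

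By (3.12), this is $O\big(\beta(R_j(w)+j2^{-j}|r|)^2\big)$. The sum over $j$ is $O(\beta(r^2+|w|^2))$. Thus $\nabla\Psi$ is $O(\beta)$-Lipschitz, uniformly in $b$ and $m$. Define

$$\Phi(w)=\tfrac12|w|^2-\Psi\big(-\langle p,w^0\rangle,\ w'\big).\tag{3.13}$$

Then $\nabla\Phi-I$ is $O(\beta)$-Lipschitz. For small $\beta$, the function $\Phi$ is strongly convex, even, and homogeneous of degree two. Hence $\sqrt{2\Phi}$ is a norm. For small $\beta$ it belongs to $\mathcal U_\kappa$, and $J$ is $2$-Lipschitz.

*Step 3.* Show that (2.4) holds with $\mu=s_m/4$ and $\alpha=\sigma/68$.

Consider a query $x$ answered at level $j$ by (3.10). Put $t=1-\langle p,x^0\rangle$ and $f=-\nabla\Phi(x-p)$. It suffices to prove

$$\langle u,f^j\rangle\ge\rho/2,\qquad|f^j|\le34\rho/\sigma.\tag{3.14}$$

First let $j=0$, so that $\rho=|x^0|>\sigma/16$. We have $f^0=-x^0+(1-\partial_t\Psi)p$. With $\xi=x'/t$, (3.12) gives

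$$\partial_t\Psi=t\sum_l\big(2\psi_l(\xi)-D\psi_l(\xi)[\xi]\big)=O(\beta|t|),$$

and this derivative vanishes if $t=0$. Since $|t|\le1+\rho$, we get $|1-\partial_t\Psi|\le2+\rho\le33\rho/\sigma$. Now $|\langle u,p\rangle|\le\zeta\le\sigma/70$ yields (3.14).

Next let $j\ge1$, and put $\nu=\omega|(j-1)$, $c=c_{\omega|j}$, and $\xi=x'/t$. Level $0$ is matched, so $|t-1|\le\sigma/16$. For $1\le a<j$,

$$|\xi^a-c_{\nu|a}|\le(s_a/2+s_a/16)/t\le s_a.$$

Thus the product in (3.11) equals $1$ for this word $\nu$ and $0$ for all others.

Write $\nabla_j$ for the gradient in $E_j$. If $|\xi^j|\le s_{j-1}$, then $\nabla_j\psi_j(\xi)=z_\nu$. Otherwise $\rho\ge(t-\beta)s_{j-1}\ge s_{j-1}/2$, and both vectors are $O(\beta s_{j-1})$. In either case, $\nabla_j\psi_j(\xi)=z_\nu+O(\beta\rho)$. The functions $\psi_l$ with $l<j$ do not depend on $\xi^j$, while (3.12) gives

$$\sum_{l>j}|\nabla_j\psi_l(\xi)|=O\Big(\beta\sum_{l>j}s_{l-1}^2/s_j\Big)=O(\beta\rho).$$

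Finally, $|(t-1)z_\nu|\le s_j/16<\rho/8$. For small $\beta$, it follows that

$$f^j=-x^j+t\sum_l\nabla_j\psi_l(\xi)=\rho u+(z_\nu-c)+w,\qquad|w|\le\rho/4.\tag{3.15}$$

The vectors $e_{\nu l}$ occurring in $z_\nu-c$ were chosen after the reply $u$. Hence $|\langle u,z_\nu-c\rangle|\le10s_jb\zeta\le\rho/4$. Also $|z_\nu-c|\le s_j/\sigma\le2\rho/\sigma$. This proves (3.14).

*Step 4.* Show the lower bound in (3.8).

We have obtained an $(n,m+1,s_m/4,\sigma/68)$-adversary. Since $\beta$ does not depend on $b$, we can fix $b$ so large that $b\ge\tau^{-(2-\eta/2)}$. By Lemma 2.3(i), the first $b^m-1$ residuals can be kept at least $c_1\tau^m/m^2$, where $c_1>0$ does not depend on $m$.

Take the largest $m$ for which this quantity exceeds $\varepsilon$. Then $m=(1+o(1))\log(1/\varepsilon)/\log(1/\tau)$ as $\varepsilon\to0$, so $b^m\ge\varepsilon^{-2+\eta}$ for small $\varepsilon$. The dimension required by (3.9) is at most a constant multiple of $m^2$. □

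Our last lower bound shows that the mappings must share their Hilbert norm.

**Theorem 3.4.** *Let $\kappa>1$ and $L>1$. There is $\varepsilon_0>0$, depending only on $\kappa$ and $L$, with the following property. Let $d\ge4$, and let $T_1$ be the Euclidean projection onto a given hyperplane through the origin. For every method and every $n<e^{(d-2)/512}$, there is an $L$-Lipschitz mapping $T_2$, quasi-nonexpansive in a norm from $\mathcal H_\kappa$, such that $T_1$ and $T_2$ have a common fixed point in the unit ball and the first $n$ residuals are at least $\varepsilon_0$.*

*Proof.* Write $x=(y,t,s)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, the hyperplane being $t=0$. Let $e_t,e_s$ be the last two coordinate vectors. Put

$$\delta=\tfrac12(\min\{\kappa,2\}-1),\qquad h=\min\{1/4,(L-1)/6\},\qquad\ell=2^{-n-2}.$$

For a unit vector $\xi\in\mathbb R^{d-2}$ and $\omega\in[0,1/2]$, let

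$$p=(\xi/2,0,\omega),\qquad Q=(1+\delta)I+\delta(\xi e_t^{\mathsf T}+e_t\xi^{\mathsf T}).$$

Then $|p|\le1$, $T_1p=p$, and $I\preceq Q\preceq(1+2\delta)I$. Define

$$\begin{aligned}g(x)&=\langle e_t,Q(p-x)\rangle=\delta(\tfrac12-\langle\xi,y\rangle)-(1+\delta)t,\\a(x)&=\max\big\{0,\min\{\delta/8,\ \delta/4-2|t|,\ 4-|x|,\ g(x)\}\big\}.\end{aligned}$$

Let $\phi(s)$ be $\omega-s$ truncated to $[-\ell,\ell]$. Put $T_2=I+hV$, where

$$V(x)=\big(2\pi(x/2)-x\big)+a(x)e_t+\phi(s)e_s+(\ell-|\phi(s)|)\pi(p-x).\tag{3.16}$$

The mapping $V$ is $6$-Lipschitz, so $T_2$ is $L$-Lipschitz.

*Step 1.* Show that $T_2$ is quasi-nonexpansive in $\|\cdot\|_Q$.

Adding any one of the four terms of (3.16) to $x$ does not increase $\|x-p\|_Q$. For the first term, this holds because $r\mapsto\|ru-p\|_Q$ is nondecreasing on $[2,\infty)$ when $|u|=1$. For the second, it follows from $a(x)\le g(x)$ whenever $a(x)>0$. The third moves $s$ toward $\omega$, and $e_s$ is an eigenvector of $Q$. The fourth moves $x$ toward $p$.

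The decrease is strict for the third term if $s\neq\omega$, and for the fourth if $s=\omega$ and $x\ne p$. Since $h\le1/4$, convexity gives the claim and $F(T_2)=\{p\}$.

*Step 2.* Show that $\xi$ and $\omega$ can be chosen to defeat the method.

Call $x$ *good* if $|s-\omega|\ge\ell$ and either $|x|\ge4$ or $\langle\xi,y\rangle\le1/4$. At a good point, the last term of (3.16) vanishes, and $g$ can be omitted from the definition of $a$. Thus $T_2x$ is determined by $x$ and the sign of $\omega-s$.

Run the method for $n$ steps with these simplified answers, for every sequence of signs. Fewer than $2^n$ points are queried in all. So some $\omega\in[0,1/2]$ is at distance at least $\ell$ from all their last coordinates. This $\omega$ selects one run. By Lemma 2.1(3) with $\zeta=1/16$ and a union bound, some $\xi$ makes all $n$ points of that run good. It is therefore the true run on $T_1,T_2$.

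It remains to bound the residual at a good point. If $|t|>\delta/16$, then $|T_1x-x|>\delta/16$. If $|x|>3$, then $|V(x)|\ge1-\delta/8-\ell\ge\delta/16$. Otherwise $a(x)=\delta/8$, and the $t$-coordinate of $V(x)$ is at least $\delta/8-|t|\ge\delta/16$. Hence we can take $\varepsilon_0=h\delta/16$. □

## 4. Applications

We now apply Theorem 3.1 with $C=\mathbb R^d$. In both results, $Q\in\mathcal S$ satisfies $I\preceq Q\preceq\kappa I$ and is unknown to the algorithm. We begin with the problem of [5].

**Theorem 4.1.** *Equip $\mathbb R^d$ with the inner product $\langle Q\cdot,\cdot\rangle$. In this space, let $T_1,\dots,T_N:\mathbb R^d\to\mathbb R^d$ be quasi-nonexpansive, let $A$ be $\alpha$-inverse strongly monotone, let $M$ be maximal monotone, and let $0<\lambda<2\alpha$. Let $S_r$ be the resolvent, in this space, of a generalized equilibrium problem satisfying the hypotheses of [5, Lemma 2.2]. Assume that some $p$ with $|p|\le1$ solves this problem, satisfies $0\in Ap+Mp$, and is fixed by all $T_i$. Then (3.1), applied to*

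$$T_1,\dots,T_N,\quad S_r,\quad(I+\lambda M)^{-1}(I-\lambda A),\tag{4.1}$$

*satisfies (3.2) for this family.*

*Proof.* The last two mappings fix $p$ and are nonexpansive in $\|\cdot\|_Q$; see [5, Section 1 and Lemma 2.2]. □

The last mapping in (4.1) is formed without an inner product. The resolvent $S_r$ depends on $Q$ and must be supplied as a black box. It cannot in general be replaced by the Euclidean resolvent. Indeed, the projection in Theorem 3.4 is the Euclidean resolvent for the zero bifunction and the indicator function of the hyperplane.

Next, we locate approximate equilibria of a system $\dot x=-Ax$ with an unknown quadratic Lyapunov function, using the extragradient step of Korpelevich [23].

**Theorem 4.2.** *Let $A:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz, with $\Lambda>0$. Assume that there is $p$ with $|p|\le1$ and $\langle QAx,x-p\rangle\ge0$ for all $x$. Put $\lambda=1/(\Lambda\sqrt\kappa)$, apply (3.1) to $Tx=x-\lambda A(x-\lambda Ax)$, and let $y_k=x_k-\lambda Ax_k$. Then*

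$$\min_{k\le n}|Ay_k|\le8\Lambda\kappa^{5/2}(1-1/e)^{n/D}.\tag{4.2}$$

*Proof.* For $y=x-\lambda Ax$, we have $\|Ay-Ax\|_Q\le\|Ax\|_Q$ and $\langle QAy,x-p\rangle\ge\lambda\langle QAy,Ax\rangle$. Hence

$$\|Tx-p\|_Q^2\le\|x-p\|_Q^2+\lambda^2\big(\|Ay-Ax\|_Q^2-\|Ax\|_Q^2\big)\le\|x-p\|_Q^2.$$

Since $|Tx-x|=\lambda|Ay|$, Theorem 3.1 gives (4.2). □

If $Q$ is known to be diagonal, then $D=2d$. This covers unconstrained games that become monotone after an unknown positive weighting of the players, as in Rosen's condition [24].

*Remark 4.3.* Centroids are expensive to compute, but they are needed only for the optimal number of evaluations. Let $C=\mathbb R^d$ and $\varepsilon\le1$. The set $K_1$ contains a ball of radius $1/2$ in the Frobenius norm and lies in one of radius $3\kappa\sqrt d$. Inclusion (3.4) holds for any choice of the pairs $(S_k,s_k)$ in $K_1$. We may thus use the ellipsoid method, cutting as in (3.1) when its center lies in $K_1$ and separating the center from $K_1$ otherwise. It succeeds within $O(D^2\log(2d\kappa/\varepsilon))$ steps, each using polynomially many arithmetic operations.

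*Remark 4.4.* The lower bounds concern deterministic methods and quasi-nonexpansive mappings. We have not proved them for randomized methods, or for mappings that are nonexpansive in the unknown norm. In Theorem 3.2(ii), the two bounds can differ by a factor of order $\log d$ when $\varepsilon$ is slightly smaller than $1/d$.
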